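# Limits of Simultaneous Optimization for Concave Costs: A Lower Bound of 3.591 for Single Sink Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $k$ sources send data to one sink, and that a link carrying the data of $x$ sources costs $f(x)$ per unit length, for an unknown concave non-decreasing $f$ with $f(0)=0$. Goel and Estrin asked for matching upper and lower bounds on how well one tree can approximate the optimum for all such $f$. Goel and Post showed that a factor of $16.95$ is always attainable, and asked for a lower bound.

We prove that no factor below $\gamma=3.5911\ldots$, the root of $\gamma\ln\gamma=\gamma+1$, is attainable in general. The bound is unconditional. It holds even for randomized routings that need not be trees and are judged only by their expected cost for each $f$ separately. For this weaker objective the bound is nearly tight: every instance has a distribution over trees whose expected cost is within a factor $3.991$ of optimal for every $f$.

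For the same objective, we also allow different factors on the incremental and the fixed part of the cost. When the other factor may be any constant, the infimum of the incremental factor is exactly $\gamma$, and the infimum of the fixed factor is exactly $e$. Our upper bounds are existence results.

## 1 Introduction

A network that gathers data at a sink can often compress the data along the way, but the amount of compression may be unknown when the routes are chosen. The same difficulty arises in buy-at-bulk network design, where routes can outlive the price list for which they were designed. Goel and Estrin [5] proposed to choose a single tree that is good for every concave cost function, and gave an algorithm with a logarithmic guarantee.

We ask how much must be lost by any such choice, even with unlimited computation. The main obstruction is as follows. Many sources can be aggregated only at a distant meeting point. To reach it cheaply, their data should first be combined at nearer meeting points, and these may lie in the wrong direction. The route of a source then resembles a search strategy that pays twice for every attempt except the last. We build a graph that forces this behavior on every routing.

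**Problem Definition:**

An instance consists of a connected undirected graph with non-negative link costs $c(\ell)$, a sink $t$, and $k$ other vertices called sources. In an aggregation tree, the load $d(\ell)$ of a link is the number of sources whose path to $t$ uses it. Let $\mathcal F$ be the class of concave non-decreasing functions on $[0,\infty)$ with $f(0)=0$. The cost of a tree for $f\in\mathcal F$ is $C(f)=\sum_\ell c(\ell)f(d(\ell))$, and $C^*(f)$ is the minimum of this cost over all trees. The *atomic* functions are $A_M(x)=\min\{x,M\}$.

Goel and Estrin defined three problems:

- **Det:** choose a tree to minimize $\sup_f C(f)/C^*(f)$.
- **R1:** choose a random tree to minimize $\sup_f \mathbf E[C(f)]/C^*(f)$.
- **R2:** choose a random tree to minimize $\mathbf E[\sup_f C(f)/C^*(f)]$.

Let $\rho_{\rm Det}$, $\rho_{\rm R1}$ and $\rho_{\rm R2}$ be the suprema, over all instances, of the optimal values. Since running time is unrestricted, $\rho_{\rm R1}\le\rho_{\rm R2}=\rho_{\rm Det}$.

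We also study a finer form of **R1**. For $a,b>0$, put
$$f^{a,b}(x)=b\,f(ax/b).$$
If $f(x)=\min_j(\sigma_j+\beta_jx)$, then $f^{a,b}(x)=\min_j(b\sigma_j+a\beta_jx)$. Thus $a$ multiplies the incremental costs and $b$ multiplies the fixed costs. We call $(a,b)$ *achievable* if every instance has a random tree with
$$\mathbf E[C(f)]\le C^*(f^{a,b})\qquad\text{for all } f\in\mathcal F.$$
The case $a=b$ is problem **R1**.

**Related Work:**

Goel and Estrin [5] obtained the guarantee $1+\log k$ for **R1** and **R2**. Their first open problem was to find matching bounds for **R2**, whose answer they conjectured to be super-constant. Goel and Post obtained a constant for **R1** [6], and then proved $\rho_{\rm Det}\le 8+4\sqrt5<16.95$ [7]. This is the best published upper bound that we know for any of the three quantities. They remarked that no lower bound was known.

The tight trade-off of Khuller, Raghavachari and Young [12] concerns the distance of each individual vertex to the root, whereas our objective sums over the sources. Foos, Held and Spitzley [4] showed that the optimum for a fixed-plus-linear cost can approach $1+1/\sqrt2$ times the sum of the Steiner tree and shortest path bounds. This implicitly gives $\rho_{\rm R1}\ge1.707$, the best lower bound that we could extract from the literature.

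We borrow several ideas.

- The constant $\gamma$ and its randomly shifted geometric sequence come from the work of Goemans and Kleinberg on minimum latency [8]. The constant $e$ plays the same role in online bidding [3] and in multicast with priorities [2].
- Our first graph is a simpler relative of the one with which Arutyunova and Röglin [1] bounded the price of hierarchical clustering. They too place centers on axis-parallel lines in a product of rapidly growing sets. Our second graph is in the spirit of the diamond graphs of Imase and Waxman [10].
- Our upper bound moves aggregated demand back to random sources, as do Gupta, Kumar and Roughgarden [9]. This step also generalizes the random selection step of [5]. The estimate $U/2$ in lemma 4.1 appears, for a single stage, in [11, 4].

**Our Results:**

Our main result is the lower bound in
$$3.591<\gamma\le\rho_{\rm R1}\le 3.991 .$$
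It applies to **R2** and **Det** as well (theorem 3.5). The upper bound (theorem 4.4) shows that no construction can raise the lower bound for **R1** by more than 12%.

For the finer problem we determine both thresholds. Every achievable pair has $a\ge\gamma$ and $b\ge e$, and the second inequality is forced already by outerplanar graphs (theorems 3.5 and 3.7). Conversely, every $a>\gamma$ is achievable with some $b$, and every $b>e$ is achievable with some $a$ (theorem 4.4).

We do not determine $\rho_{\rm R1}$ exactly, and we do not improve the upper bound for **R2** or **Det**. Section 2 describes the two families of instances and section 3 analyzes them. Section 4 proves the upper bounds, and section 5 lists open problems.

## 2 The Constructions

Both families depend on an integer $n\ge2$, the number of levels. Throughout, $q=e^{1/\sqrt n}$.

**The hub graph.** Let $N=\lceil 2nq^n\rceil$ and $D_0=1$. For $i\ge1$ define
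$$M_i=ND_{i-1},\qquad K_i=NM_i,\qquad D_i=K_iD_{i-1}.$$

1. The sources are the points of $\{1,\dots,K_1\}\times\dots\times\{1,\dots,K_{n-1}\}$. There are $k=D_{n-1}=N^{2^n-2}$ of them.
2. For $i<n$, every line in the $i$-th coordinate direction has a *hub of level $i$*. This is a new vertex, joined to the $K_i$ sources on the line by links of cost $q^i$.
3. The sink is the only hub of level $n$. It is joined to every source by a link of cost $q^n$.

Every link joins a source to a hub. An *$i$-block* is a class of sources that agree in coordinates $i,\dots,n-1$, and it has $D_{i-1}$ members. A hub of level less than $i$ has all its neighbors in one $i$-block. The threshold $M_i$ is much larger than an $i$-block, but much smaller than the degree of a hub of level $i<n$.

**The ear graph.** Here $N=n^2$, and the numbers $M_j$ are chosen differently.

1. Start with one vertex of level 1, joined to the sink by a link of level 1 and cost $q$.
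2. For $j=2,\dots,n$, take each link of level $j-1$ and add a new path of $N$ links between its ends. These links are its *children*. They have level $j$ and cost $q^j/N^{j-1}$ each. The inner vertices of the path have level $j$.
3. Attach $M_j$ sources to each vertex of level $j$, as leaves joined by links of cost zero. Here $M_n=1$ and, for $j<n$,
$$M_j=\Big\lceil nq^n\sum_{i>j}N^{i-1}M_i\Big\rceil .$$

The $N^{j-1}$ links of level $j$ form a path $P_j$ of cost $q^j$. This path ends at the sink and visits all vertices of level at most $j$. The graph is outerplanar: place the vertices of $P_n$ on a line, draw the other links of positive cost as nested arcs above it, and add the leaves.

## 3 Analysis

For each graph we choose a weighted sum of atomic functions. We show that every routing is expensive for the sum, although each term alone has a cheap solution. Section 3.1 fixes the weights, section 3.2 proves the main result, and section 3.3 treats the ear graph.

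### 3.1 Preliminaries

A *routing* assigns to each source a simple path to the sink. Its loads and costs are defined as for trees. Every $f\in\mathcal F$ is subadditive, so a tree in the metric completion of a graph yields a routing in the graph that is no more expensive for any $f$: replace its links by shortest paths and delete loops. Our lower bounds hold for all routings, and hence also in the metric completion.

The following fact is standard.

**Lemma 3.1** *Let $x$ be a real flow with net supply 1 at each source and 0 at every other vertex except the sink. Then $\sum_\ell c(\ell)f(|x_\ell|)\ge C^*(f)$ for all $f\in\mathcal F$. In particular, every routing costs at least $C^*(f)$.*

**Proof:** Orient the links so that $x\ge0$. On the polyhedron of non-negative flows with this orientation and these supplies, the cost is concave and bounded below. It is therefore minimized at a vertex. The support of a vertex is a forest, and a flow with these supplies on a forest is the flow of an aggregation tree. ■

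Define $\mu_i=q^{1-i}-q^{-i}$ for $1\le i<n$, and $\mu_n=q^{1-n}$. Then
$$\sum_{i>j}\mu_i=q^{-j}\qquad(0\le j<n).\tag{1}$$
In particular, the weights sum to 1.

**Lemma 3.2** *We have $\sum_i\mu_iq^i\le\sqrt n+2$. Moreover, if $0=j_0<j_1<\dots<j_m=n$, then*
$$\sum_{p=1}^m\big(1+q^{j_p-j_{p-1}}\big)\ge\gamma\sqrt n\qquad\text{and}\qquad\sum_{p=1}^m q^{j_p-j_{p-1}}\ge e\sqrt n .$$

**Proof:** The first sum equals $n(q-1)+1$, and $q\le1+1/\sqrt n+1/n$.

The convex function $1+x-\gamma\ln x$ is minimized at $x=\gamma$, where it vanishes. Hence $1+x\ge\gamma\ln x$ for all $x>0$. Similarly, $x\ge e\ln x$. Apply these inequalities term by term. The logarithms add up to $n\ln q=\sqrt n$. ■

### 3.2 The hub graph and problems R1, R2 and Det

**Lemma 3.3** *In the hub graph, $\sum_i\mu_i\,C^*(A_{M_i}^{a,b})\le k\big(a(\sqrt n+2)+b/n\big)$.*

**Proof:** Note that $A_M^{a,b}(x)=\min\{ax,bM\}$. For $i<n$, join each hub of level $i$ to all its sources, and join one of these sources to the sink. Each of the $k/K_i$ resulting subtrees has two links of cost at most $q^n$ on the path from the hub to the sink. All its other links have load 1 and cost $q^i$. Therefore
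$$C^*(A_{M_i}^{a,b})\le akq^i+\frac{k}{K_i}\cdot 2q^n\cdot bM_i\le k\,(aq^i+b/n).$$
For $i=n$, the star centered at the sink gives the same bound. Now use lemma 3.2. ■

Fix any routing. Follow the path of a source $v$, and call a hub a *record* if its level exceeds the levels of all earlier hubs on the path. Let $j_1<\dots<j_m=n$ be the levels of the records, and define
$$L_i(v)=q^{j_1}+\sum_{p\,:\,j_p<i}\big(q^{j_p}+q^{j_{p+1}}\big).$$
The path must enter each record, and must leave each record other than the sink. So $L_i(v)$ is a lower bound on the cost of the initial part of the path, up to its first hub of level at least $i$. Also $L_i(v)\le2nq^n\le N$.

The next lemma is the key step. It says that, for the function $A_{M_i}$, sharing links cannot reduce the price of this initial part.

**Lemma 3.4** *Every routing in the hub graph satisfies $C(A_{M_i})\ge\sum_vL_i(v)$ for $1\le i\le n$.*

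**Proof:** Call a link *heavy* if its load is at least $M_i$, and *light* otherwise. We charge the cost of the links to the sources.

A light link $\ell$ costs $c(\ell)d(\ell)$. We charge $c(\ell)$ to each source that uses it.

A heavy link costs $c(\ell)M_i\ge ND_{i-1}$. We charge $N$ to each of the $D_{i-1}$ sources in the $i$-block that contains the source end of the link.

Now consider a source $v$. Until its path first reaches a hub of level at least $i$, it visits only sources in the $i$-block of $v$. Hence every link of this initial part has its source end in that block. If one of these links is heavy, then $v$ is charged at least $N\ge L_i(v)$. If all are light, then $v$ is charged at least their total cost, which is again at least $L_i(v)$. ■

**Theorem 3.5** *For every random routing in the hub graph, there is an $M$ such that*
$$\mathbf E[C(A_M)]\ \ge\ \frac{\gamma\sqrt n-1}{\sqrt n+3}\;C^*(A_M).$$
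*Hence $\rho_{\rm R1}$, $\rho_{\rm R2}$ and $\rho_{\rm Det}$ are all at least $\gamma$. More generally, every achievable pair $(a,b)$ has $a\ge\gamma$.*

**Proof:** For every routing and every source $v$, equation (1) and lemma 3.2 give
$$\sum_i\mu_iL_i(v)=q^{j_1}+\sum_{p=1}^{m-1}\big(q^{j_p}+q^{j_{p+1}}\big)q^{-j_p}\ \ge\ \gamma\sqrt n-1 .$$
By lemma 3.4, every random routing therefore satisfies
$$\sum_i\mu_i\,\mathbf E[C(A_{M_i})]\ge k(\gamma\sqrt n-1).$$
Comparing this with lemma 3.3 for $a=b=1$ proves the first claim. If $(a,b)$ is achievable, the same comparison gives $\gamma\sqrt n-1\le a(\sqrt n+2)+b/n$ for all $n$. Hence $a\ge\gamma$. ■

Since $\log\log k=\Theta(n)$, the bound for these instances is $\gamma-O(1/\sqrt{\log\log k})$.

### 3.3 The ear graph and fixed costs

In the ear graph, the difficulty comes from nesting Steiner trees.

**Lemma 3.6** *Let $H_1\subseteq\dots\subseteq H_n$ be sets of links in the ear graph, such that $H_j$ connects all vertices of level at most $j$ to the sink. Then $\sum_j\mu_j\,c(H_j)\ge(1-1/n)\,e\sqrt n$.*

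**Proof:** Let $G_\ell$ consist of the link $\ell$ and all its descendants. Say that $H$ *spans* $\ell$ if $H\cap G_\ell$ contains a path between the ends of $\ell$. The graph $G_\ell$ meets the rest of the ear graph, apart from leaves, only at these ends. This has two consequences.

1. If $H$ spans $\ell$ and $\ell\notin H$, then $\ell$ has children and $H$ spans all of them.
2. If $\ell$ has level $j-1$, then $H_j$ spans all but at most one child of $\ell$. Indeed, a vertex of level $j$ lying between two unspanned children could not reach the sink.

Let $\ell_1$ be the link of level 1, and let $\ell_{j+1}$ be a uniformly random child of $\ell_j$. Then $\ell_i$ is uniform among the links of level $i$, so
$$c(H_j)=\mathbf E\Big[\sum_{i\,:\,\ell_i\in H_j}q^i\Big].$$
The set $H_1$ spans $\ell_1$. By the second fact, with probability at least $1-n/N=1-1/n$, the set $H_j$ spans $\ell_j$ for every $j$.

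Suppose that this event occurs. Repeated use of the first fact shows that each $H_j$ contains some $\ell_i$ with $i\ge j$. We can therefore choose $0=j_0<j_1<\dots<j_m=n$ such that $\ell_{j_p}\in H_{j_{p-1}+1}$ for all $p\ge1$. Since the sets are nested, (1) and lemma 3.2 give
$$\sum_j\mu_j\sum_{i\,:\,\ell_i\in H_j}q^i\ \ge\ \sum_{p=1}^m q^{j_p}\sum_{j>j_{p-1}}\mu_j\ =\ \sum_{p=1}^m q^{j_p-j_{p-1}}\ \ge\ e\sqrt n .$$
Taking expectations completes the proof. ■

**Theorem 3.7** *Every achievable pair $(a,b)$ has $b\ge e$, even if instances are restricted to outerplanar graphs and arbitrary routings are allowed. In particular, no guarantee below $e$ is possible for* **R1**, **R2** *or* **Det** *on outerplanar graphs.*

**Proof:** Fix a routing in the ear graph. At each vertex that has sources attached, select one of them uniformly at random. Let $H_j$ be the union of the paths of the sources selected at levels at most $j$.

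Each source at these levels is selected with probability at most $1/M_j$. Hence $\Pr[\ell\in H_j]\le\min\{1,d(\ell)/M_j\}$, and so $C(A_{M_j})/M_j\ge\mathbf E[c(H_j)]$. By lemma 3.6,
$$\sum_j\mu_j\,C(A_{M_j})/M_j\ \ge\ (1-1/n)\,e\sqrt n .$$

On the other hand, we may route the sources of level at most $j$ along $P_j$, and all other sources along $P_n$. By lemma 3.1 and the choice of $M_j$,
$$C^*(A_{M_j}^{a,b})\le bM_jq^j+aq^n\sum_{i>j}N^{i-1}M_i\le M_j\,(bq^j+a/n).$$
Achievability and lemma 3.2 now imply $(1-1/n)e\sqrt n\le b(\sqrt n+2)+a/n$ for all $n$. Hence $b\ge e$. ■

## 4 A Nearly Matching Upper Bound for Problem R1

By the minimax theorem, it will suffice to compare the optimum for a sum of atomic functions with the sum of their separate optima. Fix an instance and a function
$$f=\sum_{M=1}^k\pi_MA_M,\qquad \pi_M\ge0,\qquad \sum_M\pi_M=1 .$$
This function is linear on $[0,1]$ and constant on $[k,\infty)$.

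The plan is to aggregate the demand into packets of increasing size, using a different tree for each stage. A *schedule* is a sequence of finite positive packet sizes $U_1,\dots,U_{r-1}$, followed by $U_r=\infty$. Set $U_0=1$ and define
$$w_i=\frac{f(U_i)}{U_i},\qquad F_i=f(U_i/2),\qquad h_i(x)=\min\{(w_{i-1}+w_i)x,\ F_i\},$$
with the conventions $w_r=0$ and $F_r=f(k)$.

**Lemma 4.1** *For every schedule, $C^*(f)\le\sum_{i=1}^rC^*(h_i)$.*

**Proof:** Let $T_i$ be an optimal tree for $h_i$. For a link $\ell$ of $T_i$, let $S_\ell$ be the set of sources below it. We define random masses $m_0,\dots,m_r$ on the sources, with $m_0\equiv1$ and $m_r\equiv0$.

For $0<i<r$, list the sources in a depth-first order of $T_i$, so that each $S_\ell$ is consecutive. Lay out adjacent half-open intervals of lengths $m_{i-1}(v)$ in this order. Take a uniformly shifted copy of the lattice $U_i\mathbb Z$, and let $m_i(v)$ be $U_i$ times the number of its points in the interval of $v$. Then $m_i(v)$ is a multiple of $U_i$, and $\mathbf E[m_i(v)]=1$.

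In stage $i$, send the signed amount $m_{i-1}(v)-m_i(v)$ from each source $v$ to the sink along $T_i$. The sum of all stages has net supply 1 at each source. In stage $i$, a link $\ell$ of $T_i$ carries the amount
$$X=|m_{i-1}(S_\ell)-m_i(S_\ell)| .$$
We bound $\mathbf E[f(X)]$ in two ways.

First, subadditivity gives $f(m_i(S_\ell))\le w_i\,m_i(S_\ell)$, and likewise for $i-1$. Hence $\mathbf E[f(X)]\le(w_{i-1}+w_i)|S_\ell|$.

Second, let $i<r$ and condition on $m_{i-1}$. Let $\alpha$ be the fractional part of $m_{i-1}(S_\ell)/U_i$. Then $X=\alpha U_i$ with probability $1-\alpha$, and $X=(1-\alpha)U_i$ otherwise. So $\mathbf E[X]\le U_i/2$, and Jensen's inequality gives $\mathbf E[f(X)]\le F_i$. For $i=r$, this bound holds because $f\le f(k)$.

Thus stage $i$ has expected cost at most $C^*(h_i)$. Subadditivity and lemma 3.1 complete the proof. ■

The graph can now be eliminated from the problem. For a schedule, write $Q(y)=\sum_ih_i(y)$.

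**Lemma 4.2** *Suppose that for every $f$ of the above form there is a random schedule with $\mathbf E[Q(y)]\le f^{a,b}(y)$ for all $y>0$. Then $(a,b)$ is achievable.*

**Proof:** Regard $C^*(A_M)$ as a function of the real variable $M\ge0$. It is a minimum over finitely many trees, so it is concave, non-decreasing and piecewise linear. It vanishes at 0 and is eventually constant. Hence it can be written as a finite sum $\sum_y\nu_y\min\{M,y\}$ with $\nu_y\ge0$. By scaling,
$$C^*(h)=\sum_y\nu_y\,h(y)\qquad\text{for every function } h(x)=\min\{wx,F\}\text{ with } w,F>0 .$$
We apply this identity to the $h_i$ and to the $A_M^{a,b}$. By lemma 4.1,
$$C^*(f)\le\sum_y\nu_y\,\mathbf E[Q(y)]\le\sum_y\nu_y\,f^{a,b}(y)=\sum_M\pi_M\,C^*(A_M^{a,b}).$$
This holds for every probability vector $\pi$. By the minimax theorem, there is a random tree with $\mathbf E[C(A_M)]\le C^*(A_M^{a,b})$ for all $M\in\{1,\dots,k\}$.

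Finally, let $g\in\mathcal F$. Let $\bar g$ interpolate $g$ linearly at $0,1,\dots,k$ and be constant afterwards. Then $\bar g\le g$, and $\bar g=\sum_M\pi'_MA_M$ with $\pi'_M\ge0$. Since loads are integers,
$$\mathbf E[C(g)]=\sum_M\pi'_M\,\mathbf E[C(A_M)]\le\sum_M\pi'_M\,C^*(A_M^{a,b})\le C^*(\bar g^{a,b})\le C^*(g^{a,b}).\qquad■$$

We construct the random schedule in two steps. The first controls incremental costs and the second controls fixed costs.

1. *The Spacing Step:* Choose $\theta$ uniformly from $(0,1]$, and put $z_j=f(1)\gamma^{1-\theta-j}$ for $j\in\mathbb Z$. For $j\ge1$, choose $V_j$ with $f(V_j)/V_j=z_j$, and put $G_j=f(V_j/2)$. The $G_j$ are positive and non-decreasing, and they eventually equal $f(k)$. Add a last index $\infty$, with $V_\infty=\infty$, $z_\infty=0$ and $G_\infty=f(k)$.

2. *The Thinning Step:* Independently choose $\eta$ uniformly from $[0,1)$. Divide the positive reals into *cells* $(e^{l+\eta-1},e^{l+\eta}]$, for $l\in\mathbb Z$. Among the indices $j$ whose values $G_j$ lie in the same cell, keep only the last.

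Finitely many indices are kept, and $\infty$ is one of them. Their values $V_j$ form the schedule.

The analysis uses a parameter $\lambda>1$, on which the schedule does not depend. Let $Z$ be a random variable with $\ln Z$ uniform on $[\ln\lambda,\ln(\gamma\lambda))$. Write $u_+=\max\{u,0\}$, and define
$$W(z)=1+\frac1{2(z-1)},\qquad \kappa=\frac{\ln\gamma}{e-1},$$
$$\Phi_\lambda(p,\sigma)=\gamma\lambda p+2\sigma\,\mathbf E[W(Z)]+(e-2)\,\mathbf E\big[(\sigma W(Z)-\kappa pZ)_+\big].$$

**Lemma 4.3** *Let $\sigma,\beta\ge0$ satisfy $f(x)\le\sigma+\beta x$ for all $x\ge0$. Then $\mathbf E[Q(y)]\le\Phi_\lambda(\beta y,\sigma)$ for all $y>0$ and $\lambda>1$.*

**Proof:** Put
$$R_j=z_j+2\sum_{l>j}z_l=\frac{\gamma+1}{\gamma-1}\,z_j,\qquad R_\infty=0 .$$
For $j\ge1$, let $\hat G_j$ be the upper end of the cell containing $G_j$. Given $\theta$, we have $\hat G_j=e^\xi G_j$ with $\xi$ uniform on $[0,1)$. In particular, $\mathbf E[\hat G_j\mid\theta]=(e-1)G_j$.

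Let $j$ be a kept index. Bound $h_i(y)$ by its constant term for the stages up to and including that of $j$, and by its linear term for the later stages. The earlier kept indices lie in distinct lower cells, so
$$Q(y)\le yR_j+G_j+\frac{\hat G_j}{e-1}.\tag{2}$$
For $j\le0$ we have $w_0\le z_j$, and using the linear term in every stage gives
$$Q(y)\le yR_j.\tag{3}$$

If $\beta=0$, take $j=\infty$ in (2). This gives $\mathbf E[Q(y)]\le2f(k)\le2\sigma$, which suffices.

Now assume $\beta>0$ and put $p=\beta y$. Let $j$ be the largest integer with $z_j\ge\lambda\beta$. Then $Z=z_j/\beta$ has the distribution specified above, and it depends only on $\theta$. Since $\mathbf E[Z]=\lambda(\gamma-1)/\ln\gamma$ and $\gamma\ln\gamma=\gamma+1$,
$$\mathbf E[yR_j]=\gamma\lambda p.\tag{4}$$

Suppose that $j\ge1$. From $z_j=f(V_j)/V_j\le\beta+\sigma/V_j$ we get $V_j\le\sigma/(z_j-\beta)$. Therefore
$$G_j\le\sigma+\beta V_j/2\le\sigma W(Z).\tag{5}$$
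Let $j'\ge j$ be the kept index in the cell of $G_j$. If $j'>j$, then $G_{j'}\le\hat G_j$ and
$$R_{j'}\le R_j/\gamma=R_j-z_j\ln\gamma .$$
So, whether or not $j'=j$, applying (2) to $j'$ yields
$$Q(y)\le yR_j+G_j+\frac{\hat G_j}{e-1}+\big(\hat G_j-G_j-pZ\ln\gamma\big)_+ .$$

We average this inequality over $\eta$. The function $s\mapsto\mathbf E_\xi[((e^\xi-1)G_j-s)_+]$ is convex. It equals $(e-2)G_j$ at $s=0$ and vanishes for $s\ge(e-1)G_j$. For $s\ge0$ it is therefore at most $(e-2)\big(G_j-s/(e-1)\big)_+$. Together with (5), this gives
$$\mathbf E[Q(y)\mid\theta]\le yR_j+2\sigma W(Z)+(e-2)\big(\sigma W(Z)-\kappa pZ\big)_+ .$$
By (3), the same inequality holds when $j\le0$. Averaging over $\theta$ and using (4) proves the lemma. ■

**Theorem 4.4** *The pair $(3.991,\,3.991)$ is achievable, so $\rho_{\rm R1}\le3.991$. For every $\lambda>1$, the pair*
$$a=\gamma\lambda,\qquad b=e\left(1+\frac{1}{2\ln\gamma}\,\ln\frac{\lambda-1/\gamma}{\lambda-1}\right)$$
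*is also achievable. Hence, over all achievable pairs, the infimum of $a$ is $\gamma$ and the infimum of $b$ is $e$.*

**Proof:** Direct integration gives
$$\mathbf E[W(Z)]=1+\frac1{2\ln\gamma}\,\ln\frac{\lambda-1/\gamma}{\lambda-1}.\tag{6}$$
Dropping the term $\kappa pZ$ from the definition of $\Phi_\lambda$ shows that $\Phi_\lambda(p,\sigma)\le ap+b\sigma$ for the stated pair. Given $y$, take a supporting line $\sigma+\beta x$ of $f$ at the point $ay/b$. Lemma 4.3 gives
$$\mathbf E[Q(y)]\le a\beta y+b\sigma=f^{a,b}(y),$$
and lemma 4.2 applies. The two infima follow by letting $\lambda\to1$ and $\lambda\to\infty$, together with theorems 3.5 and 3.7.

For the first claim, take a supporting line at $y$, so that $f(y)=p+\sigma$ with $p=\beta y$. Appendix A verifies that
$$\Phi_{10/9}(1,0)<3.991,\qquad\Phi_{10/9}(1,1)<7.977,$$
$$\Phi_{4/3}(1,1)<7.834,\qquad\Phi_{4/3}(0,1)<3.944 .$$
Each $\Phi_\lambda$ is convex and positively homogeneous. If $p\ge\sigma$, then
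$$\Phi_{10/9}(p,\sigma)\le(p-\sigma)\,\Phi_{10/9}(1,0)+\sigma\,\Phi_{10/9}(1,1)\le3.991\,(p+\sigma).$$
If $p\le\sigma$, then
$$\Phi_{4/3}(p,\sigma)\le p\,\Phi_{4/3}(1,1)+(\sigma-p)\,\Phi_{4/3}(0,1)\le3.991\,(p+\sigma).$$
The same random schedule serves every $\lambda$. Hence $\mathbf E[Q(y)]\le3.991\,f(y)$ for all $y$, and lemma 4.2 applies again. ■

## 5 Open Problems

The guarantees of Goel and Estrin cannot be improved below $3.591$, and for problem **R1** the best guarantee lies between this value and $4$. Several questions remain.

1. Is $\rho_{\rm R1}=\gamma$? We conjecture that it is. By lemma 4.2, it would suffice to find a better random schedule, which is a question about a single concave function. Our analysis loses because $W$ has a pole at 1, which forces $\lambda>1$.

2. Is $\rho_{\rm R2}$ larger than $\rho_{\rm R1}$? The minimax argument of section 4 produces a distribution, and gives no single tree that is good for all functions.

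3. Is $e$ the best guarantee on outerplanar graphs? What is the best guarantee on planar graphs or in the Euclidean plane?

4. The hub graph has doubly exponentially many sources in the number of levels. Can the ratio $\gamma$ be approached with substantially fewer sources?

## A The four values used in theorem 4.4

We have $\gamma\approx3.591121$, $\ln\gamma\approx1.278465$ and $\kappa\approx0.744037$. From the definition,
$$\Phi_\lambda(1,0)=\gamma\lambda,\qquad\Phi_\lambda(0,1)=e\,\mathbf E[W(Z)],$$
where the expectation is given by (6).

On $(1,\infty)$, the function $W(z)-\kappa z$ is decreasing, and it vanishes at
$$u=\frac{\kappa+1+\sqrt{\kappa^2+1}}{2\kappa}\approx2.009624 .$$
For $\lambda=10/9$ and for $\lambda=4/3$ we have $\lambda<u<\gamma\lambda$. Therefore
$$\Phi_\lambda(1,1)=\gamma\lambda+2\,\mathbf E[W(Z)]+\frac{e-2}{\ln\gamma}\,I_\lambda,$$
where
$$I_\lambda=\int_\lambda^u\big(W(z)-\kappa z\big)\frac{dz}z=\ln\frac u\lambda+\frac12\ln\frac{1-1/u}{1-1/\lambda}-\kappa(u-\lambda).$$
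Substitution gives the following values, rounded to four decimals.

| $\lambda$ | $\mathbf E[W(Z)]$ | $I_\lambda$ | $\Phi_\lambda(1,0)$ | $\Phi_\lambda(1,1)$ | $\Phi_\lambda(0,1)$ |
|---|---|---|---|---|---|
| $10/9$ | 1.7877 | 0.7312 | **3.9901** | **7.9763** | 4.8595 |
| $4/3$ | 1.4506 | 0.2560 | 4.7882 | **7.8331** | **3.9430** |

The entries in bold are the ones used in the proof.
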